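# A First-Order Proof of Rényi Differential Privacy for Permuted SGD with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the privacy theorem of Chen, Lee and Kifer for stochastic gradient descent (SGD) with a random permutation, periodic averaging and Gaussian output noise. Existing arguments rest on a sharp Lipschitz bound for the gradient step, whose proof needs either Hessians or a Baillon–Haddad type theorem on a restricted domain.

We show that a weaker inequality suffices, and prove it by adding up Pythagoras' theorem along a row of rhombi. The resulting proof is self-contained, gives the same privacy parameter, uses no second derivatives, and works on any convex parameter set.

## 1 INTRODUCTION

Output perturbation trains a model without noise and perturbs only the final parameters. Chen, Lee and Kifer [3] applied it to empirical risk minimization (ERM),

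$$\min_{w\in\Theta}\ \frac1n\sum_{i=1}^n f(w,d_i).$$

Their algorithm, RSGD-AR, shuffles the data once, cycles through $m$ mini-batches, and periodically restarts from an average of its iterates. Their main theorem [3, Proposition 3] bounds its Rényi differential privacy (RDP) by an exponential mean of $m$ sensitivities, one for each batch in which a record may land.

The analytic difficulty is in comparing one gradient step $\mathcal T$ on two runs. The usual tool is $\|\mathcal Tx-\mathcal Ty\|\le\rho\|x-y\|$, with a sharp constant $\rho$. This controls $\mathcal Tx-\mathcal Ty$ in every direction, so a proof needs room to move in every direction inside $\Theta$.

Our proof rests on two observations. First, only one direction matters, namely the one joining the two *next* iterates, and both of these lie in $\Theta$. Second, a direction joining two points of $\Theta$ can be explored by convex combinations alone. The note contributes the following.

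- We replace the Lipschitz bound by a four-point inequality with a direct, elementary proof.
- We derive the full theorem from it, for all step sizes and all orders $\alpha\in(1,\infty)$. No result on optimization or on Rényi divergence is quoted.
- We drop the Hessian assumption and weaken the bounded gradient assumption.

Section 2 discusses earlier proofs and Section 3 fixes notation. Section 4 develops the argument, and Section 5 compares it with the alternatives. The complete proofs are collected in the supplementary material after the references.

## 2 RELATED WORK

Tracking the distance between two coupled runs of SGD is the stability method of Hardt et al. [6], which Wu et al. [11] used for output perturbation. Chen et al. [3] added the observation that the batch containing the changed record is uniformly distributed. We keep this outline. Their argument combines a contraction lemma, a mixture lemma and the Gaussian mechanism of Mironov [7]. Its details are in a supplement that we have not consulted, so we compare with their main text and with the published proofs of these ingredients.

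There are two standard routes to the contraction lemma. The first integrates the Hessian along a segment, as in Garrigos and Gower [5, Theorem 3.6]. Chen et al. state the Hessian bounds needed for it. Pandey et al. [8, Lemma H.1] recently bounded the sensitivity of averaged, permuted SGD, assuming $C^2$ losses and a domain with interior.

The second route uses only gradients, through the Baillon–Haddad theorem. Its whole-space form does not apply directly. The assumptions of [3] force $\operatorname{diam}\Theta\le 2R/\mu$, and Drori [4] showed that a smooth convex function on a convex domain need not extend to the whole space with the same constant. Pérez-Aros and Vilches [9] treated open convex sets using generalized second derivatives.

Closest to our argument is the elementary proof for open convex sets by Wachsmuth and Wachsmuth [10, Lemma 2.1]. We share with it a two-sided Taylor bound, a parallelogram computation and the subdivision of a segment. Writing a mixed difference as a difference of two second differences is classical polarization, and the regularity of functions that are both semiconvex and semiconcave is also classical [2]. Testing a step against the new iterates is familiar from projection methods. What we have not seen elsewhere is the placement of the rhombi that keeps them inside an arbitrary convex set.

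The mixture bound also appears in Ye and Shokri [12, Lemma 4.1] and, for general couplings, in Altschuler and Chewi [1, Theorem 3.7]. Our Lemma 2 is its Gaussian case. We prove it by the standard Hölder argument and claim no novelty for it.

## 3 PRELIMINARIES

A dataset is a list $D=(d_1,\dots,d_n)$ of records. Neighboring datasets differ in one entry. All norms are Euclidean.

### 3.1 Rényi Differential Privacy

**Definition 1** (RDP [7]). *For $\alpha\in(1,\infty)$ and positive densities $P,Q$, put*

$$\mathrm D_\alpha(P\,\|\,Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}.$$

*A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $\mathrm D_\alpha(\mathcal M(D)\,\|\,\mathcal M(D'))\le\epsilon$ for all neighbors $D,D'$.*

### 3.2 Convex Empirical Risk Minimization

Let $\Theta\subseteq\mathbb R^p$ be convex, and let each $f(\cdot,d)$ be differentiable at the points of $\Theta$. We assume the following for all $x,y\in\Theta$ and all records $d,d'$.

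1. **Smoothness.** $\|\nabla f(x,d)-\nabla f(y,d)\|\le L\|x-y\|$.
2. **Strong convexity.** $f(y,d)\ge f(x,d)+\langle\nabla f(x,d),y-x\rangle+\frac\mu2\|y-x\|^2$.
3. **Bounded gradient gap.** $\|\nabla f(x,d)-\nabla f(x,d')\|\le 2R$.

Chen et al. assume conditions 1 and 2, the bound $\|\nabla f\|\le R$ (which implies condition 3), and a continuous Hessian outside a null set.

These conditions say nothing outside $\Theta$. As is implicit in [3], the iterates are therefore taken to lie in $\Theta$. This is automatic if $\Theta=\mathbb R^p$ or if the steps are projected (Section 5.2).

### 3.3 Gradient Descent Operator

For a mini-batch $B$, let $f_B$ be the mean of its losses. For a step size $\eta>0$, define

$$\mathcal T_B(w)=w-\eta\nabla f_B(w),\qquad \rho=\max\{|1-\eta\mu|,\ |1-\eta L|\}.$$

We do not require $\rho<1$.

## 4 ALGORITHM

We display RSGD-AR together with its sensitivity vector $\Delta$, merging Algorithms 2 and 3 of [3] with the averaging rule in their Section 4.3. The vector $\Delta$ depends on neither the data nor the permutation.

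> **Algorithm 1: RSGD-AR with sensitivity calculation**
>
> **Input:** data $D$ of size $n=m\nu$, epochs $T$, initial step size $\eta_0$, averaging interval $\tau$, noise scale $\sigma>0$, data-independent $w_0\in\Theta$.
>
> 1. Permute $D$ uniformly at random and cut it into batches $B_1,\dots,B_m$ of size $\nu$.
> 2. Set $w\leftarrow w_0$ and $\Delta\leftarrow 0\in\mathbb R^m$.
> 3. For $t=1,\dots,T$:
>    - Set $\eta\leftarrow\eta_0/(1+((t-1)\bmod\tau))$ and compute the corresponding $\rho$.
>    - For $k=1,\dots,m$, set $w\leftarrow\mathcal T_{B_k}(w)$ and $\Delta\leftarrow\rho\Delta+\frac{2\eta R}{\nu}e_k$.
>    - If $\tau$ divides $t$, replace $(w,\Delta)$ by the mean of its last $m\tau$ values.
> 4. Return $w+Y$, where $Y\sim\mathcal N(0,\sigma^2I)$ is drawn independently.

Here $e_k$ is the $k$th coordinate vector. The updates of $w$ and $\Delta$ use the same step sizes, including the resets (see Section 5.2).

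### 4.1 Vanilla Mini-batch SGD

Suppose one step takes two runs from $x,y$ to $a,b$. To estimate $\|a-b\|^2$, we need only the inner product of $\mathcal T_B(x)-\mathcal T_B(y)$ with $a-b$.

The map $\mathcal T_B$ is the gradient of $h(w)=\frac12\|w\|^2-\eta f_B(w)$. Around a rhombus of side $\ell$, the alternating sum of the values of $h$ is at most $\rho\ell^2$. Shrink the segment $[x,y]$ slightly toward $a$, and separately toward $b$. The two copies bound a thin strip in $\Theta$, which we cut into rhombi. The alternating sums telescope, and the two ends of the strip give the inner product we want.

**Lemma 1.** *For every mini-batch $B$ and all $x,y,a,b\in\Theta$,*

$$\langle\mathcal T_B(x)-\mathcal T_B(y),\,a-b\rangle\le\rho\,\|x-y\|\,\|a-b\|.$$

### 4.2 Randomized Permuted Batches

If two runs share a random permutation, their final iterates form a random pair with finitely many values. The next lemma turns the distance within this pair into a privacy bound.

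**Lemma 2.** *Let $(W,W')$ be a random pair of vectors taking finitely many values, and let $Y\sim\mathcal N(0,\sigma^2I)$ be independent of it. The densities $P$ of $W+Y$ and $Q$ of $W'+Y$ satisfy, for every $\alpha>1$,*

$$\int P^\alpha Q^{1-\alpha}\le\mathbb E\exp\!\Big(\frac{\alpha(\alpha-1)\|W-W'\|^2}{2\sigma^2}\Big).$$

### 4.3 SGD with Averaging

Suppose the changed record lands in batch $j$. Gradient steps preserve the inequality $\|w-w'\|\le\Delta[j]$ by Lemma 1, and averaging preserves it by the triangle inequality. Since $j$ is uniform, Lemma 2 yields the theorem of Chen et al.

**Proposition 1** ([3, Proposition 3]). *In the setting of Section 3.2, for every $\alpha\in(1,\infty)$, Algorithm 1 is $(\alpha,\epsilon)$-RDP with*

$$\epsilon=\frac1{\alpha-1}\log\Bigg(\frac1m\sum_{j=1}^m\exp\!\Big(\frac{\alpha(\alpha-1)\Delta[j]^2}{2\sigma^2}\Big)\Bigg),$$

*where $\Delta$ is the final sensitivity vector.*

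## 5 COMPARISON AND EXTENSIONS

### 5.1 Comparison with Earlier Proofs

All the routes share the coupling, the induction and a Gaussian mixture estimate. The simplification is in the one-step bound, as Table 1 shows.

| Route | Core of the one-step bound | Further work under the assumptions of [3] |
|---|---|---|
| Hessian [5] | Symmetry of the Hessian, eigenvalue bounds, spectral theorem, integration along a segment | Approximate segments that lie in the exceptional null set; treat domains without interior |
| First order [10] | Taylor bound, parallelogram law, subdivision | Pass to inner parallel sets; prove a preliminary gradient bound to make the test vector admissible; exhaust the interior; treat boundary points and domains without interior |
| Lemma 1 | Taylor bound, Pythagoras, subdivision with one limit | None |

*Table 1: Ingredients of the one-step bound.*

For everywhere $C^2$ losses on a full-dimensional domain, the Hessian calculation is also very short once its background facts are granted. In that special case our gain is only in prerequisites. The theorem, however, includes losses that are not $C^2$, such as the huberized hinge loss used in [3].

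Any proof of the usual Lipschitz bound must use more about $\Theta$ than convexity. Adapting an example in [4], take $\Theta=[-1,1]\times\{0\}$ and $f(w)=\frac12w_1^2+w_1w_2$, so that $\mu=1$ and $L=\sqrt2$. For $\eta=1$, the map $\mathcal T(w_1,0)=(0,-w_1)$ preserves distances, although $\rho=\sqrt2-1$. Lemma 1 asks only for what holds on every convex set, which is why it needs no reductions.

### 5.2 Scope of the Statement

**Unbounded domains.** A regularizer common to all records cancels in condition 3. For feature vectors of norm at most 1, Proposition 1 therefore covers the regularized logistic and huberized hinge losses of [3], with $\Theta=\mathbb R^p$ and $R=1$.

**Projection.** Suppose $\Theta$ is closed and each step is projected onto it. If $a,b$ are the projections of $u,v$, then $\langle u-a,b-a\rangle\le0$ and $\langle v-b,a-b\rangle\le0$. Adding gives $\|a-b\|^2\le\langle u-v,a-b\rangle$. The equality in (3) below becomes "$\le$", and nothing else changes.

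**Unequal batches.** If batch $k$ has size $\nu_k$, use $\nu_k$ in the update of $\Delta$ and replace the weight $1/m$ of the $j$th term by $\nu_j/n$. The proof is the same.

**Step size resets.** The sensitivity routine in [3] is printed for the version without restarts, with step size $\eta_0/t$. With restarts it must follow the actual step sizes, as in Algorithm 1. For example, take $n=m=\tau=\eta_0=1$, $T=2$, $w_0=0$, $\Theta=[-2,2]$ and $f(w,d)=w^2/20-dw$ with $d=\pm1$. Then $\mu=L=0.1$ and $R=1.2$. The final iterates are $3.8$ apart, whereas the routine without resets returns $3.48$.

## 6 CONCLUSIONS

The privacy analysis of RSGD-AR needs to control a gradient step only along a chord of the parameter set. A row of rhombi provides that control with the sharp constant. One induction and Hölder's inequality then give the full guarantee of Chen, Lee and Kifer under weaker assumptions.

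## SUPPLEMENTARY MATERIAL: PROOFS

### A Proof of Lemma 1

For $c,z\in\Theta$, the remainder

$$f_B(z)-f_B(c)-\langle\nabla f_B(c),z-c\rangle=\int_0^1\langle\nabla f_B(c+t(z-c))-\nabla f_B(c),\,z-c\rangle\,dt$$

is at least $\frac\mu2\|z-c\|^2$ by condition 2 and at most $\frac L2\|z-c\|^2$ by condition 1. Hence $h(w)=\frac12\|w\|^2-\eta f_B(w)$ satisfies

$$\big|h(z)-h(c)-\langle\mathcal T_B(c),z-c\rangle\big|\le\tfrac\rho2\|z-c\|^2.\tag{1}$$

A rhombus in $\Theta$ of side $\ell$, possibly degenerate, has vertices $c\pm u$ and $c\pm v$ with $\|u\|^2+\|v\|^2=\ell^2$. Apply (1) at the four vertices. The linear terms cancel, leaving

$$h(c+u)-h(c+v)+h(c-u)-h(c-v)\le\rho\ell^2.\tag{2}$$

We may assume $x\ne y$ and $a\ne b$. For an integer $N\ge1$, put $s=\|x-y\|/(\|x-y\|+N\|a-b\|)\in(0,1)$, so that

$$\ell:=s\|a-b\|=(1-s)\|x-y\|/N.$$

For $z\in[x,y]$, the points $z_a=(1-s)z+sa$ and $z_b=(1-s)z+sb$ lie in $\Theta$. Set $g(z)=h(z_a)-h(z_b)$.

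Cut $[x,y]$ into $N$ equal pieces. If $z,z'$ are the ends of one piece, then $z_a,z_b,z'_b,z'_a$ are consecutive vertices of a rhombus of side $\ell$. So (2) gives $g(z)-g(z')\le\rho\ell^2$. Summing over the pieces,

$$g(x)-g(y)\le N\rho\ell^2=\rho\,s(1-s)\,\|x-y\|\,\|a-b\|.$$

By (1), $g(z)=s\langle\mathcal T_B(z),a-b\rangle+O(s^2)$ for $z=x$ and $z=y$. Divide by $s$ and let $N\to\infty$, so that $s\to0$. ∎

### B Proof of Lemma 2

Let $\varphi_w$ be the density of $\mathcal N(w,\sigma^2I)$, so that $P=\mathbb E\varphi_W$ and $Q=\mathbb E\varphi_{W'}$. Put

$$C=\alpha W+(1-\alpha)W',\qquad K=\exp\!\Big(\frac{\alpha(\alpha-1)\|W-W'\|^2}{2\sigma^2}\Big).$$

The identity

$$\alpha\|z-W\|^2+(1-\alpha)\|z-W'\|^2=\|z-C\|^2-\alpha(\alpha-1)\|W-W'\|^2$$

says that $\varphi_W=(K\varphi_C)^{1/\alpha}\,\varphi_{W'}^{\,1-1/\alpha}$. Taking expectations, Hölder's inequality gives $P\le(\mathbb E[K\varphi_C])^{1/\alpha}Q^{1-1/\alpha}$ at every point. Thus $P^\alpha Q^{1-\alpha}\le\mathbb E[K\varphi_C]$, and the right side integrates to $\mathbb EK$. ∎

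### C Proof of Proposition 1

Run Algorithm 1 on neighbors $D,D'$ with the same permutation, and let $j$ index the batch that receives the changed entry. We claim that the iterates $w,w'$ satisfy $\|w-w'\|\le\Delta[j]$ throughout. Initially both sides are zero.

Suppose a step on batch $k$ takes the two runs from $x,y$ to $a,b$. All four points lie in $\Theta$. The batches $B_k,B'_k$ agree if $k\neq j$ and differ in one record if $k=j$. By Lemma 1 and condition 3,

$$\begin{aligned}\|a-b\|^2&=\langle\mathcal T_{B_k}(x)-\mathcal T_{B_k}(y),a-b\rangle+\langle\mathcal T_{B_k}(y)-\mathcal T_{B'_k}(y),a-b\rangle\\&\le\Big(\rho\|x-y\|+\frac{2\eta R}{\nu}\mathbf 1_{\{k=j\}}\Big)\|a-b\|.\end{aligned}\tag{3}$$

By the induction hypothesis, $\|a-b\|$ is therefore at most the updated $\Delta[j]$. An averaging step also preserves the claim, because the norm of a mean is at most the mean of the norms.

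The final iterates thus satisfy $\|W-W'\|\le\Delta[j]$, where $\Delta$ is deterministic and $j$ is uniform on $\{1,\dots,m\}$. By Lemma 2, the two output densities satisfy

$$\int P^\alpha Q^{1-\alpha}\le\frac1m\sum_{j=1}^m\exp\!\Big(\frac{\alpha(\alpha-1)\Delta[j]^2}{2\sigma^2}\Big)=e^{(\alpha-1)\epsilon}.\qquad∎$$
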